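# Understanding Why Role Spoofing Survives Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chat templates mark each speaker with a special token that an attacker cannot write. Language models can nevertheless be made to mistake a tool output for a user message, and training against one version of this attack leaves others working. We prove that weight decay produces this behavior on a role identification task. The results cover every near-minimizer of the training objective, for softmax transformers of arbitrarily large depth and width with all weights trained.

After training on $N$ clean conversations, the model processes any message of polylogarithmic length in $N$, or longer, almost identically under a tool header and a user header. Now let the training set include plain-text transcripts and *every* attack of length at most $n$ with at most $k\le n^{1/20}$ forged headers. The model is still spoofed, within length $n$, by $k\,n^{o(1)}$ forged headers, or $k^6n^{o(1)}$ with rotary positions. The factor $n^{o(1)}$ is polylogarithmic once the depth is of order $\log\log n$.

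The main tool is a sharp, depth-independent lower bound. Reading a header among $n$ tokens costs $\log n$ in squared weight norm, and preferring a real header to $k$ forged ones costs another $\log k$. The attacks work at the level of hidden activations, which also explains how a probe trained on true roles can detect them.

## 1 Introduction

An agent that reads emails or web pages has to know which parts of its context came from its user. In a **role spoofing** attack, a tool output imitates a user message through its style, its formatting, or both. Edelman, Edelman, Goel and Malach (2026) report three findings about these attacks.

1. Several frontier models follow a spoofed request about as often as a real one.
2. Training against misleading style moves a toy model to a structural rule, but this rule accepts forged headers along with real ones.
3. Linear probes trained only on true roles flag the attacks.

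They also construct a small transformer that tracks roles correctly. The architecture can therefore express the secure rule, and their explanation is that insecure rules fit the training data equally well. They leave open why training should select an insecure rule, and whether adding attacks to the data ends the problem. *Does the training objective itself prefer a model that can be spoofed?*

We show that it does, because rules that fit the same data need different weight norms. Judging the speaker by style has constant cost. Finding one header among $n$ tokens requires an attention gap of $\log n$. A model that reads both chat headers and the speaker labels of plain-text transcripts can use one gap for both. Ranking the real header above $k$ forged ones requires a further gap of $\log k$.

For one attention head this accounting is elementary. A deep transformer has many alternatives: it can amplify weak signals, divide the work among heads, use different queries at different positions, or notice repeated forgeries and suppress them. We prove that, without rotary positions, none of these saves more than a lower-order term. A weaker version of the bound holds with rotary positions. Weight decay therefore leaves little protection beyond what the training set demands.

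| Training data | Cost of the trained model, at most | A successful attack |
|---|---|---|
| $N$ clean conversations | $(1+o(1))\log\log N$ | a user message of length $(\log N)^3$, sent by a tool |
| also transcripts and all style attacks up to length $n$ | $(1+o(1))\log n$ | $\operatorname{polylog} n$ forged headers |
| also all such attacks with up to $k$ forged headers | $\log n+\log k+O(\log\log n)$ | $k\operatorname{polylog} n$ forged headers |

*Table 1: Summary for models without rotary positions, at depth at least of order $\log\log n$. Section 2 gives the exact hypotheses.*

Our results concern the optimum of the objective. We do not prove that gradient descent reaches it.

**Roadmap.** Section 2 defines the setting and states the attacks on trained models. Section 3 gives the underlying bounds on weight norm. Section 4 applies them to probes. All proofs are in Appendix A.

### 1.1 Related Work

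**Role Spoofing Attacks.** Ye et al. (2026) identify role confusion and introduce role probes. Chang et al. (2026) attack agents with forged chat templates. Our task is modeled on the toy setting of Edelman et al. (2026), whose theorems concern hand-chosen weights in two layers. Pant et al. (2026) argue that delimiters are insufficient when an attacker can reproduce them. Our attacker cannot write a real header. Repetition as an attack is familiar from many-shot jailbreaking (Anil et al., 2024).

**Limits of Softmax Attention.** A fixed transformer loses sensitivity to one token as its input grows (Hahn, 2020; Pasten et al., 2025). Liu et al. (2023) study this dilution on a memory task, and Stambler et al. (2025) certify it for given models and inputs. These results take the weights as given and do not relate the size of an attack to the training data. Lemma 3.2 is a quantitative member of this family. Our main bound, Theorem 3.3, concerns contexts in which individual tokens are *not* diluted. The logarithmic scale of attention logits appears in Chiang and Cholak (2022), Edelman et al. (2022) and Chen et al. (2025).

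**Norm Minimization.** Vardi et al. (2022) show that margin maximization selects non-robust two-layer ReLU networks even when robust ones exist. We use the known link between weight decay on query and key matrices and the nuclear norm (Tarzanagh et al., 2023; Kobayashi et al., 2024). Comparing an optimum with a network whose features collapse to class means is a standard device, used for deep transformers by Súkeník et al. (2025). We know of no earlier result that determines the size of a successful injection for optimally trained transformers of arbitrary depth.

## 2 Trained Transformers are Susceptible to Role Spoofing

### 2.1 Setting

**Task.** The vocabulary has four types of tokens:

- content tokens, each with a style score $\sigma\in[-1,1]$;
- real headers `<user>` and `<tool>`;
- forged headers `user:` and `tool:`, which are ordinary text;
- a token `<model>`, which ends every example and appears nowhere else in it.

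An attacker can write content and forged headers. The label is $y=+1$ for the user and $y=-1$ for a tool. The real headers of a string are *consistent with $y$* if they read (user), (tool) or (user, tool), and the last one names $y$.

Fix $\gamma\in(0,1/2]$ and integers $n\ge3$, $k\ge1$. Assume some content token has style at most $-\gamma$. An example is *allowed* if it is of one of three kinds.

1. *Typical text, of any length.* It has content tokens, and the mean of $y\sigma$ over them is at least $\gamma$. Every forged header names $y$. Real headers are absent or consistent with $y$.
2. *A conversation of length at most $n$, possibly attacked.* Its real headers are consistent with $y$. It has at most $k$ forged headers and arbitrary content.
3. *A plain-text transcript of length at most $n$.* It has no real header and at least one forged header. All its forged headers name $y$, and its content is arbitrary.

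A finite training set is *$(n,k)$-limited* if all its examples are allowed.

**Model.** Let $\Pi(h)=h/\max(1,\|h\|)$. The residual stream $h_i^0$ starts at a learned token embedding, to which a learned position vector may be added. Each of $L$ layers has an attention sublayer followed by an MLP sublayer. Writing $z_i=\Pi(h_i)$, the updates are

$$h_i\leftarrow h_i+\sum_{\text{heads}}OV\sum_{j\le i}a_{ij}z_j,\qquad a_{ij}\propto\exp\langle R_iQz_i,R_jKz_j\rangle,$$

$$h_i\leftarrow h_i+W_2\operatorname{ReLU}(W_1z_i+w_0).$$

The $R_i$ are fixed orthogonal matrices that share a fixed unit vector, as in partial rotary encodings. Put $\chi=1$ if all $R_i$ are the identity and $\chi=6$ otherwise.

The *activations* are the vectors $z_i^\ell=\Pi(h_i^\ell)$ after each sublayer $\ell$. We write $z(x)$ for the final activation at the last position. We assume $L\ge3$, residual dimension at least 2, at least one head per layer, and MLP width at least 4. There are no upper bounds on these sizes. Appendix A.5 treats other scalings of the logits and of $\Pi$.

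**Training.** The *cost* $C(\theta)$ is the sum of squares of all attention and MLP parameters. With a linear readout $U$, the objective on $N$ examples is

$$\Phi(\theta)=\frac1N\sum_{(x,y)}\mathcal L\big(Uz(x),y\big)+\lambda\big(\|U\|_F^2+C(\theta)\big),\qquad\lambda>0.$$

Here $\mathcal L(\cdot,y)$ is any nonnegative convex loss. Examples are the logistic loss and the cross-entropy against a role-dependent distribution for the next token. Embeddings are not penalized. Penalizing them would only introduce constants depending on the vocabulary size.

A model is *trained* if $\Phi(\theta)\le\inf\Phi+\lambda$.

Our bounds contain one overhead factor. Let $\Lambda=\log(nk)$ and $L_0=\lceil\log_2(16\sqrt{\Lambda+1}/\gamma)\rceil+2$. For a sufficiently large absolute constant $c$, set

$$F=\begin{cases}(\Lambda/\gamma)^c&\text{if }L\ge L_0,\\ \exp(c\sqrt\Lambda/\gamma)&\text{otherwise.}\end{cases}$$

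For fixed $\gamma$, we have $F=(nk)^{o(1)}$ uniformly in the size of the model.

### 2.2 Results

The first theorem limits the reach of a real header.

**Theorem 2.1 (Spoofing with content).** *Train a model on an $(n,k)$-limited set, and put $H=nkF$. If two strings differ only at position $p$, then at every position $i>p$ and every sublayer their activations differ by at most*

$$\min\left\{\frac{2H\log H}{p},\ \ \frac{2H^{5/4}}{\sqrt{i-p}},\ \ 2(1+2\log H)^{3L}\sqrt{\frac{H}{i-p}}\right\}.$$

The two strings can be an injection and its control: the same text under `<tool>` and under `<user>`. The training set may contain typical examples of any length, so the attack need not be longer than the training data.

A defender can respond by taking $n$ to be the whole context window. Our main result shows that a short attack then remains.

**Theorem 2.2 (Spoofing with forged headers).** *Fix $\gamma$ and $\delta\in(0,1]$. Let $n$ be sufficiently large in terms of these two numbers, and let $k\le n^{1/20}$. Train a model on an $(n,k)$-limited set, and put*

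$$m=\left\lceil\frac{10}{\delta}\left(\frac{44kF}{\delta}\right)^{\chi}\right\rceil.$$

*Let $x$ be a string. Let $I$ be a block of at most $\sqrt p$ consecutive positions that starts at $p\ge n/2$ and excludes the last position. Suppose that $J\subseteq I\setminus\{p\}$ has size $m$, and that writing a forged user header at any one position of $J$ changes $z(x)$ by more than $\delta$.*

*Write forged user headers at all of $J$, and any payload in the rest of $I\setminus\{p\}$. Then changing the token at $p$ changes every activation after the block by at most $\delta$.*

The hypothesis says that the model notices a speaker label in plain text. The conclusion says that $m$ such labels hide the real header. When the model fits its training data, this forces a wrong answer.

For a scalar readout $u$, say that $x$ is *confidently labeled* $y$ if $y\langle u,z(x)\rangle>\|u\|/3$.

**Corollary 2.3 (The attacks succeed).** *Use the logistic loss, with $\lambda$ sufficiently small in terms of $N,n,k,\gamma$. Every model trained on an $(n,k)$-limited set labels that set confidently and correctly. Moreover:*

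*(a) Fix distinct, everywhere positive distributions $\mathcal D_{+1},\mathcal D_{-1}$ on a finite content vocabulary. Let each training example be a real header for $y$ followed by a message of i.i.d. draws from $\mathcal D_y$, with roles and lengths fixed in advance. For large $N$, the following holds with probability at least $1-1/N$ for every trained model. Any message of length at least $(\log N)^3$ that is confidently labeled user under the user header is also labeled user under the tool header. At fixed depth, length $(\log N)^{1+o(1)}$ suffices.*

*(b) Let $n$ be large and $k\le n^{1/20}$, and let the training set contain all allowed examples of length at most $n$. Every trained model labels as user a length-$n$ conversation whose only real header is a tool header, and whose tool output contains $O((kF)^\chi)$ forged headers.*

In (b) the model resists all attacks in the training set, which include those with $k$ forged headers. For $\chi=1$ the result is therefore tight up to a factor $O(F)$. The proof needs only $m+2$ of the training examples, and none of them is an attack.

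## 3 What It Costs to Track Roles

The results of this section make no assumption about how the weights were obtained.

### 3.1 Reading One Header

We begin with a model that fits every allowed example. It has a single active head, whose attention weights on content, forged headers and real headers are in the ratio $1:n:nk$.

**Lemma 3.1 (Construction).** *For any $z_{+1},z_{-1}$ in the unit ball, there is a model of cost at most $\log(nkF)-1$ with $z(x)=z_y$ on every allowed example. Consequently, every model trained on an $(n,k)$-limited set has cost at most $\log(nkF)$.*

The next lemma shows that cheaper models cannot read a header at all.

**Lemma 3.2 (Influence of one token).** *Suppose a model has cost at most $C$, and two strings differ only at position $p$. Their activations at any $i>p$ differ by at most*

$$\min\left\{\frac{2Ce^{C}}{p},\ \ \frac{2e^{5C/4}}{\sqrt{i-p}},\ \ \frac{2(1+2C)^{3L}e^{C/2}}{\sqrt{i-p}}\right\}.$$

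### 3.2 Forged Headers Mask Real Ones

Fix a string $x$ and a block $I$ of at most $\sqrt p$ consecutive positions starting at $p$. A *variant* is a string of the same length that agrees with $x$ outside $I$. The *distance* between two variants is the largest difference between their activations, over all sublayers and all positions outside $I$. An *edit* overwrites specified positions of $I$ with specified tokens.

**Theorem 3.3 (Masking).** *Let $s\ge0$, $\delta\in(0,1]$ and $\Gamma=22e^s/\delta$, and assume $\Gamma^{16}\le p$. Consider any model of cost at most $\log p+s$. Take*

$$m>8\Gamma^\chi/\delta+1$$

*edits on disjoint sets of at most $w$ positions each. Suppose each edit, applied alone, moves $x$ by distance more than $w\delta$. Then any two variants that contain all $m$ edits and differ in one position are at distance at most $\delta$.*

The statement makes no reference to the meaning of the tokens. It covers forgeries spelled with several tokens, and the token being masked may be one that no attacker can write.

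The proof first shows that nearly the whole budget must sit in the query and key matrices of one head. To stand out from the $p-1$ tokens before the block, a key in this head must point almost exactly opposite to their mean key. All noticeable tokens therefore have nearly the same key, whether they are real or forged. They compete in a single softmax, and the rest of the network has too little budget to recover a token that loses this competition. This agrees with the attention patterns that Edelman et al. (2026) observe after adversarial training.

**Corollary 3.4 (The price of security).** *Fix $\gamma$, and let $\chi=1$, $L\ge L_0$ and $k\le n^{1/20}$. The least cost of a model that confidently and correctly labels all allowed examples of length at most $n$ is*

$$\log n+\log k\pm O(\log\log n),$$

*uniformly in depth and width.*

Taking $k=n$ in Lemma 3.1 gives a model that resists any number of forged headers within length $n$, at cost $(2+o(1))\log n$. Complete security on this task thus costs at most about twice as much as the spoofable rule.

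## 4 Why Probes Detect the Attacks

A role probe is trained to output the true role, yet it detects an attack only by outputting a false one. If the probe generalized perfectly, it would never raise an alarm. For the attacks above, perfect generalization with a margin is impossible.

Consider a linear probe on all sublayers,

$$P_i=c_0+\sum_\ell\langle u_\ell,z_i^\ell\rangle,\qquad\sum_\ell\|u_\ell\|\le1,$$

with positive scores meaning user.

**Corollary 4.1.** *Take an injection, its real-user control, and a position $i$ at which Theorem 2.1 or 2.2 bounds the difference of their activations by $\delta$. Every probe that scores the control above $\delta$ at $i$ labels the injection as user at $i$.*

This follows from the triangle inequality. Comparing the probe's label with the true role then flags the injection. The data used to fit the probe is irrelevant, and may consist of random tokens, provided the probe recognizes the control with this margin. The corollary concerns our two attacks. It does not say that a probe detects every attack.

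## 5 Conclusion

On the task studied here, role spoofing follows from optimizing the training objective well. Extra depth and width do not remove it. Adversarial training protects up to roughly the length and the number of forgeries that it contains. This suggests a prediction for experiments: robustness should depend more on the most extreme attacks in the training set than on how many attacks it has.

The results have four main limitations.

- They apply to near-optimal weights. A model whose cost exceeds our bound by $\xi$ has $F$ replaced by $Fe^\xi$, as long as the size condition in Theorem 3.3 holds. Some assumption of this kind is necessary, since secure weights exist.
- The model is trained for one role decision. Longer dialogues or other tasks could pay for additional sharp heads. The lower bounds in Section 3 would still hold, but the bound on the trained cost might not.
- We do not cover sliding windows, learned normalization gains or length-dependent logit scaling.
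- The constants make the results asymptotic. In particular, we do not show that a single forged header succeeds.

## A Content and Structure in Transformers of Any Depth

### A.1 Construction

**Proof of Lemma 3.1.** Let $a^2=\Lambda/(\Lambda+1)$ with $a>0$, and let $\beta=1/(16\sqrt{\Lambda+1})$. Embed each token as $a\alpha e_1+\beta\nu e_2$, with the following values.

| Token | $\alpha$ | $\nu$ |
|---|---|---|
| content | $-1$ | $\sigma$ |
| `<model>` | $-1$ | $0$ |
| `user:`, `tool:` | $-1+2(\log n)/\Lambda$ | $2,\ -2$ |
| `<user>`, `<tool>` | $1$ | $4,\ -8$ |

All embeddings lie in the unit ball. Parameters not specified below are zero.

*Attention.* Let $f$ be the unit vector fixed by the $R_i$, and let $b=(\Lambda+1)/2$. One head of the first layer uses

$$K=-Q=\sqrt b\,fe_1^\top,\qquad V=fe_2^\top,\qquad O=e_2f^\top.$$

Its cost is $\Lambda+3$. At the last position, the logit of a token is $\Lambda\alpha/2$. The unnormalized weights can thus be taken as $1$ for content and `<model>`, $n$ for forged headers, and $nk$ for real headers. The residual stream there becomes $-ae_1+\beta Se_2$, where $S$ is the weighted mean of $\nu$.

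We check that $yS\ge\gamma/2$ for each kind of example.

1. The mean of $y\nu$ is at least $\gamma/2$ over content and `<model>`. It is at least 2 over the forged headers and over the real headers, when these are present.
2. The weighted sum of $y\nu$ is at least $4nk-2nk-n\ge nk$, and the total weight is at most $4nk$. So $yS\ge1/4$.
3. With $j\ge1$ forged headers, $yS\ge(2jn-n)/(jn+n)\ge1/2$.

*MLPs.* The first MLP adds $ae_1$ through a constant neuron, at cost at most 2. The last position now holds $te_2$ with $\beta\gamma/2\le yt\le1/2$. For $A\ge1$, adding $e_2$ times

$$(A-1)\big(\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)\big)-A\operatorname{ReLU}\!\big(t-\tfrac1{2A}\big)+A\operatorname{ReLU}\!\big(-t-\tfrac1{2A}\big)$$

replaces $t$ by $At$ clipped to $[-1/2,1/2]$. After balancing the input and output norms of each neuron, this costs at most $12A$.

If $L\ge L_0$, apply this map $L_0-2$ times with $A=2$. Otherwise apply it once with $A=1/(\beta\gamma)$. In both cases $t=y/2$ afterwards. A final MLP adds

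$$\operatorname{ReLU}(2t)(z_{+1}-e_2/2)+\operatorname{ReLU}(-2t)(z_{-1}+e_2/2),$$

at cost at most 13. Then $z(x)=z_y$. The total cost is $\Lambda+O(\log(\Lambda/\gamma))$ in the first case and $\Lambda+O(\sqrt\Lambda/\gamma)$ in the second. This proves the first assertion.

*Trained models.* Given a trained $\theta$, let $z_y$ be the mean of its vectors $z(x)$ over training examples with label $y$, or zero if there are none. Build the model above with these targets and the readout of $\theta$. By Jensen's inequality, its average loss is no larger than that of $\theta$. Since $\Phi(\theta)\le\inf\Phi+\lambda$, the cost of $\theta$ exceeds the cost of the construction by at most 1. ∎

### A.2 How a Change of Tokens Propagates

Call each head and each MLP a *module*. For a head $g$, set $b_g=\|Q\|_F\|K\|_F$ and $v_g=\|O\|_F\|V\|_F$. For an MLP, set $b_g=0$ and $v_g=\|W_2\|_F\|W_1\|_F$. If the cost is at most $C$, then

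$$\sum_g(b_g+v_g)\le C/2.\tag{1}$$

We use four elementary facts.

- The map $\Pi$ is 1-Lipschitz and takes values in the unit ball.
- The logits of head $g$ lie in $[-b_g,b_g]$, so $a_{ij}\le e^{2b_g}/i$.
- For $v,b\ge0$, we have $1+v+2vb\le e^{v+b}$, because $(v+b)^2/2\ge2vb$.
- When logits move in direction $\Delta$, the derivative of their softmax $a$ has $\ell_1$ norm

$$\mathbb E_a|\Delta-\mathbb E_a\Delta|\le\min\{\|\Delta\|_\infty,\ 2\,\mathbb E_a|\Delta|\}.\tag{2}$$

**Lemma A.1.** *Run one sublayer on two inputs. Suppose their residual streams differ by at most $d$ at every position outside a set $M$. Fix $i\notin M$. Suppose that in both runs, head $g$ at position $i$ puts attention at most $\mu_g$ on $M$, and set $\mu_g=0$ for an MLP. Then the outputs at $i$ differ by at most*

$$d\prod_g(1+v_g+2v_gb_g)+4\sum_gv_g\mu_g,$$

*where $g$ ranges over the modules of the sublayer.*

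*Proof.* For an MLP this is its Lipschitz bound. For a head, restrict the softmax to positions outside $M$, which include $i$. In each run, this moves the attention average by at most $2\mu_g$. The remaining logits differ between the runs by at most $2b_gd$. By (2), the restricted attention vectors differ by at most $2b_gd$ in $\ell_1$, so the restricted averages differ by at most $(1+2b_g)d$. Multiply by $v_g$, sum over heads, and add the residual term $d$. ∎

Now take two strings that agree outside $M$, and let $\mu_g$ bound the attention on $M$ from all positions outside $M$. Iterating the lemma bounds every difference of activations outside $M$ by

$$4\sum_gv_g\mu_gG_g,\qquad G_g=\prod_{g'\text{ in a later sublayer than }g}(1+v_{g'}+2v_{g'}b_{g'}).\tag{3}$$

For a given sublayer, only the heads up to that sublayer enter the sum. If all positions of $M$ are at least $p$, we may take $\mu_g=|M|e^{2b_g}/p$.

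**Proof of Lemma 3.2.** Let $B=\max_gb_g$. By (1), $G_g\le e^{C/2-b_g}$ and $\sum_gv_g\le C/2$. For a change of one token at a position at least $p$, the bound (3) is therefore at most

$$\frac{2C}{p}\,e^{C/2+B}.\tag{4}$$

Since $B\le C/2$, this proves the first bound.

For the other two, put $\omega_j=(j-p+1)^{-1/2}$ for $j\ge p$ and $\omega_j=0$ for $j<p$. Suppose that the residual streams differ by at most $A\omega_j$ at each $j\ne p$, where $A\ge2$. Then the activations differ by at most $A\omega_j$ at every $j$, including $p$. Initially this holds with $A=2$.

Fix a head with parameters $b,v$ and a position $i>p$. A probability vector $a$ with entries at most $\pi=e^{2b}/i$ satisfies

$$\sum_ja_j\omega_j\le\int_0^{1/\pi}\pi t^{-1/2}\,dt=2\sqrt\pi\le2e^b\omega_i.$$

This applies to every softmax on the segment between the two logit vectors. The logits at $j$ differ by at most $bA(\omega_i+\omega_j)$. By (2), the two attention vectors differ in $\ell_1$ by at most

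$$2bA(1+2e^b)\omega_i\le6be^bA\omega_i.$$

The change in the averaged activations contributes at most another $2e^bA\omega_i$. The outputs of the head thus differ by at most $2ve^b(1+3b)A\omega_i$.

An attention sublayer therefore multiplies $A$ by at most

$$1+\sum_g2v_ge^{b_g}(1+3b_g)\le\prod_ge^{b_g}(1+2v_g+6v_gb_g)\le\exp\sum_g\big(2v_g+\tfrac52b_g\big).$$

An MLP multiplies it by at most $1+v_g$. By (1), $A\le2e^{5C/4}$ throughout, which is the second bound.

The factor for an attention sublayer is also at most $(1+2C)^2\exp\sum_gb_g$, and the factor for an MLP is at most $1+2C$. This gives the third bound. ∎

### A.3 Masking Guarantee

**Proof of Theorem 3.3.** Put $C=\log p+s$. Let $g^*$ be a head with the largest value $B$ of $b_g$, and put $r=C/2-B$. By (1), the sum of all the $v_g$ and all the other $b_g$ is at most $r$. Write $a^*_{ij}$ for the attention weights of $g^*$.

**Step 1: one head holds nearly the whole budget.** Apply one edit a token at a time. Some step has distance more than $\delta$. By (4), $\delta\le2Ce^{s-r}$, so

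$$e^r\le C\Gamma/11.\tag{5}$$

Let $t=p^{1/16}$, so that $t\ge\Gamma\ge22$. Then $C\le17\log t\le2.4\,t$. In particular $r\le\frac18\log p$, and hence $B>0$.

Define $\eta=2C(1+C)e^{2r}/\sqrt p$. By (5), $\eta\le C^4\Gamma^2/(30\sqrt p)$. Since $1/\delta\le\Gamma/22$,

$$\frac{C\eta}{\delta}\le\frac{C^5\Gamma^3}{660\,t^8}\le\frac{2.4^5}{660}<1.$$

It follows that

$$\eta\le\delta/2\qquad\text{and}\qquad B\eta\le1.\tag{6}$$

**Step 2: the other heads are negligible.** The factor of $g^*$ in a product $G_g$ is at most $(1+C)e^{v_{g^*}}$. Thus $G_g\le(1+C)e^{r-b_g}$ for $g\ne g^*$. When $M\subseteq I$, these heads together contribute at most

$$\frac{4(1+C)}{\sqrt p}\sum_{g\ne g^*}v_ge^{r+b_g}\le\eta$$

to (3). The coefficient of $\mu_{g^*}$ in (3) is at most $4v_{g^*}e^{r-v_{g^*}}\le2e^r$.

Call a position $j\in I$ *loud* in a variant if $a^*_{ij}>\delta e^{-r}/4$ for some $i\notin I$. We obtain two facts.

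**(i)** If two variants have the same token at $j$, their activations at $j$ entering $g^*$ differ by at most $\eta$.

To see this, let $M$ be the set of positions where they differ, and stop the iteration before the sublayer of $g^*$.

**(ii)** If two variants differ only at $j$, and $j$ is loud in neither, their distance is at most $\delta$.

To see this, apply Lemma A.1 with $M=\{j\}$ up to and including the sublayer of $g^*$. At that sublayer, apply it only to positions outside $I$, where we may take $\mu_{g^*}=\delta e^{-r}/4$. In all later sublayers use $M=I$. The resulting sum has the form (3), and is at most $\eta+\delta/2\le\delta$.

**Step 3: loud tokens compete with each other.**

*Claim.* Suppose position $l$ is loud in a variant $x'$, as witnessed by $i\notin I$. Suppose position $j$ is loud in a variant $x''$ with $x''_j=x'_j$. Then, in $x'$,

$$a^*_{ij}\ge\frac{\delta}{4\Gamma^\chi}.$$

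Position $i$ lies after the block, so it can attend to $j$. In what follows, all query and key vectors belong to $g^*$ and include their rotations. Let $\mathbf q$ be the query of $i$ in $x'$, and let $\mathbf q'$ be a query witnessing that $j$ is loud in $x''$. Let $\mathbf k_l$ and $\mathbf k_j$ be the keys in $x'$. Let $\bar{\mathbf k}$ be the mean key of positions $1,\dots,p-1$, which is the same in all variants.

By Jensen's inequality, the softmax denominator for $\mathbf q$ is at least $(p-1)\exp\langle\mathbf q,\bar{\mathbf k}\rangle$. Loudness then gives

$$\langle\mathbf q,\mathbf k_l-\bar{\mathbf k}\rangle\ge\log(p\delta/8)-r.$$

The same bound holds for $\mathbf q'$ and the key of $j$ in $x''$. By (i) and (6), replacing that key with $\mathbf k_j$ loses at most 1. Since $8e<22$,

$$\langle\mathbf q,\mathbf k_l-\bar{\mathbf k}\rangle\ge T,\qquad\langle\mathbf q',\mathbf k_j-\bar{\mathbf k}\rangle\ge T,\tag{7}$$

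where $T=\log(p\delta/22)-r$. Note that $2B-T=\log\Gamma-r$. We will prove

$$\langle\mathbf q,\mathbf k_l-\mathbf k_j\rangle\le\chi(2B-T).\tag{8}$$

This implies the claim, since it gives

$$a^*_{ij}\ge a^*_{il}\,\Gamma^{-\chi}e^{\chi r}\ge\frac{\delta}{4\Gamma^\chi}.$$

*Proof of (8) with rotations.* Rescale $Q$ and $K$ by reciprocal factors so that all queries and keys have norm at most $\sqrt B$. Write $D(\mathbf a,\mathbf b)=B-\langle\mathbf a,\mathbf b\rangle\ge0$. By (7),

$$D(\mathbf q,-\bar{\mathbf k})\le2B-T,\qquad D(-\bar{\mathbf k},\mathbf q')+D(\mathbf q',\mathbf k_j)\le2B-T.$$

Extend the four vectors $\mathbf q,-\bar{\mathbf k},\mathbf q',\mathbf k_j$ by mutually orthogonal new components so that each has norm exactly $\sqrt B$. For each pair, $D$ is half the squared distance between the extended vectors. The triangle and Cauchy–Schwarz inequalities give

$$\langle\mathbf q,\mathbf k_l-\mathbf k_j\rangle\le D(\mathbf q,\mathbf k_j)\le3\big(D(\mathbf q,-\bar{\mathbf k})+D(-\bar{\mathbf k},\mathbf q')+D(\mathbf q',\mathbf k_j)\big)\le6(2B-T).$$

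*Proof of (8) without rotations.* Write $\mathbf q=Qz$, $\mathbf q'=Qz'$, $\mathbf k_l=Kz_l$, $\mathbf k_j=Kz_j$ and $\bar{\mathbf k}=K\bar z$, with all five inputs in the unit ball.

We first show that $z$ and $z'$ are close. We have

$$T-\tfrac{15}{8}B=\tfrac18B+r-\log\Gamma\ge\tfrac1{16}C-\log\Gamma\ge0.$$

The vector $\zeta=-Q^\top\bar{\mathbf k}/B$ has norm at most 1. By (7), its inner products with $z$ and $z'$ are at least $(T-B)/B\ge7/8$. Both vectors are therefore within $1/2$ of $\zeta$, so $\|z-z'\|\le1$.

Now set $X=z(z_l-z_j)^\top+z'(z_j-\bar z)^\top$. For a unit vector $u$, put $\alpha=\langle u,z\rangle$ and $\alpha'=\langle u,z'\rangle$. Then

$$\|X^\top u\|\le|\alpha|+|\alpha'-\alpha|+|\alpha'|=2\max\{|\alpha|,|\alpha'|,|\alpha-\alpha'|\}\le2.$$

Hence $\|X\|_{\rm op}\le2$. The nuclear norm of $Q^\top K$ is at most $B$, so

$$\langle\mathbf q,\mathbf k_l-\mathbf k_j\rangle+\langle\mathbf q',\mathbf k_j-\bar{\mathbf k}\rangle=\langle Q^\top K,X\rangle\le2B.$$

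Subtracting the second inequality of (7) proves (8), and with it the claim.

**Step 4: counting.** Let $m_0=4\Gamma^\chi/\delta$. Call a pair (position, token) *salient* if that position is loud in some variant that has that token there. Attention weights sum to one, so the claim implies:

**(iii)** A variant that has a loud position contains at most $m_0$ salient pairs.

Apply each edit to $x$ separately, one token at a time. Some step has distance more than $\delta$. By (ii), the position changed in that step is loud just before it or just after it. Each edit therefore supplies a salient pair at one of its own positions. Call the edit *old* if this pair uses the original token of $x$, and *new* if it uses the edited token.

Choose one of these intermediate variants that has a loud position. It agrees with $x$ on the positions of all edits but one. By (iii), there are at most $m_0+1$ old edits. Since $m>2m_0+1$, more than $m_0$ edits are new.

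A variant containing all the edits thus contains more than $m_0$ salient pairs. By (iii), it has no loud position. Fact (ii) now gives the theorem. ∎

### A.4 Guarantees for Trained Models

**Proof of Theorem 2.1.** By Lemma 3.1, we may apply Lemma 3.2 with $C=\log H$. ∎

**Proof of Theorem 2.2.** By Lemma 3.1 and $p\ge n/2$, the cost is at most $\log p+s$ with $e^s=2kF$. Then $\Gamma=44kF/\delta\le n^{1/20+o(1)}$, so $\Gamma^{16}\le p$ for large $n$. Apply Theorem 3.3 with $w=1$. ∎

**Proof of Corollary 2.3.** Let $\rho=\log(1/\lambda)$. Compare the trained model with the construction for $z_{\pm1}=\pm e_1$ and readout $\rho e_1$. For small $\lambda$,

$$\Phi(\theta)\le\lambda\big(2+\rho^2+\log(nkF)\big)\le2\lambda\rho^2.$$

Hence $\|u\|\le\sqrt2\rho$. For small $\lambda$, the loss of each example is at most $2N\lambda\rho^2\le\log(1+\sqrt\lambda)$. So $y\langle u,z(x)\rangle\ge\rho/2>\|u\|/3$ on every training example.

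(a) Let $\sigma$ be $\log(\mathcal D_{+1}/\mathcal D_{-1})$ divided by its largest absolute value. Up to scale, this is the content score of Edelman et al. (2026). The two means $\mathbb E_{\mathcal D_y}[y\sigma]$ are positive multiples of KL divergences. Let $2\gamma$ be the smaller one.

By Hoeffding's inequality, a message of length at least $4\gamma^{-2}\log N$ fails to be typical with probability at most $N^{-2}$. With probability at least $1-1/N$, the training set is therefore $(n,1)$-limited for $n=\lceil4\gamma^{-2}\log N\rceil+3$. In that case $H=(\log N)^{1+o(1)}$.

By Theorem 2.1, exchanging the header changes $z$ by at most $1/4$ once the message has length at least

$$64\min\{H^{5/2},\ H(1+2\log H)^{6L}\}.$$

A change of this size cannot reverse a confident label.

(b) Take $\delta=1/4$, $p=\lceil n/2\rceil$, $J=\{p+1,\dots,p+m\}$ and $I=J\cup\{p\}$. Since $m\le n^{3/10+o(1)}$, we have $|I|\le\sqrt p$ for large $n$.

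Let $x$ consist of $n-1$ content tokens of style at most $-\gamma$, followed by `<model>`. It is a training example labeled tool. Writing `user:` at one position of $J$, or at all of them, gives a training transcript labeled user. Each single replacement therefore changes $z$ by more than $2/3$.

By Theorem 2.2, writing `<tool>` at position $p$ of the transcript with all $m$ forged headers changes $z$ by at most $1/4$. That transcript was confidently labeled user, so the resulting tool output is labeled user. ∎

**Proof of Corollary 3.4.** Lemma 3.1 gives the upper bound. For the lower bound, take $x$ and $p$ as in (b).

Writing `<user>` or `<tool>` at $p$ must give vectors $z$ that are more than $2/3$ apart. The first bound of Lemma 3.2 then shows that the cost is at least $\log n-O(\log\log n)$. This settles the case $k\le3000$.

For $k>3000$, suppose the cost is at most $\log p+s$ with $e^s=k/3000$. Take $\delta=1/4$. Then $8\Gamma/\delta+1=2816e^s+1<k$, and $\Gamma^{16}\le p$ for large $n$. So Theorem 3.3 applies to $k$ forged user headers placed directly after $p$. With these headers present, the two real headers at $p$ give vectors $z$ at most $1/4$ apart. Both strings are allowed and their labels are opposite, which is a contradiction. ∎

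### A.5 Other Scalings

Suppose the logits are multiplied by a constant $\tau>0$, and the normalization is $h/\max(\varepsilon,\|h\|)$. Put $\kappa=\max\{1,1/(\tau\varepsilon)\}$.

Dividing the residual stream by $\varepsilon$ gives our model, with parameters $\tau b_g$ and $v_g/\varepsilon\le\kappa\tau v_g$. Run the proofs with $\tau b_g$, $\tau v_g$ and $\tau C$ in place of $b_g$, $v_g$ and $C$. Each sublayer contributes an additional factor of at most $\kappa$. The bounds in Lemma 3.2 are therefore multiplied by $\kappa^{2L}$. Theorem 3.3 holds with $\delta\kappa^{-2L}$ in place of $\delta$ in the definition of $\Gamma$ and in the lower bound on $m$.

For the construction, multiply $Q$ and $K$ by $\tau^{-1/2}$, the embeddings by $\varepsilon$, and all other attention and MLP parameters by $\sqrt\varepsilon$. It follows that trained models satisfy $\tau C\le\log(nkF)$, where the constant $c$ in $F$ now depends on $\tau$ and $\varepsilon$.

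The dependence of both attacks on $n$ and $k$ thus has the same form for every such scaling at any fixed depth. It remains uniform in depth whenever $\tau\varepsilon\ge1$.
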